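# DisTRACE: A Variance-Reduced Approach to Distributed Tracking with Near-Optimal Communication in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed tracking, $K$ nodes receive a stream of vectors, and a server must know their sum at all times, up to an error of $\epsilon$ per update. For counts, frequencies and ranks, randomization is known to lower the communication from order $K/\epsilon$ to order $\sqrt K/\epsilon$. Whether this is possible for covariance matrices, or for general error norms, has remained open. We answer this question with the **Dis**tributed **TR**acker with **A**veraged **C**entered **E**rrors (DisTRACE). For every update set and every error norm, it uses $\tilde O(K+\Gamma\sqrt K/\epsilon)$ bits, where $\Gamma$ is a product of two Gaussian widths. It remains correct against adaptive adversaries. We add two further results. First, for every update set and every norm, $\tilde\Omega(\Gamma\sqrt K/\epsilon)$ bits are necessary once $\epsilon$ is small. Second, a polynomial-time variant with low-rank messages tracks a $d\times d$ covariance matrix with $\tilde O(d\sqrt K/\epsilon)$ bits when $\epsilon\le c/\sqrt K$, which is optimal up to logarithms.

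## 1 Introduction

Many systems collect data at separate sites but need an up-to-date view of the whole. The distributed tracking model [2] asks how much communication this takes. Deterministic protocols need order $K/\epsilon$ messages for counts, frequencies and ranks [3]. Huang, Yi and Zhang [4] showed that randomization saves a factor $\sqrt K$ on all three.

For matrix-valued data, the picture is incomplete. Ghashami, Phillips and Li [6] track a covariance matrix with $\tilde O(dK/\epsilon)$ words, or with $\tilde O(K+1/\epsilon^2)$ messages by sampling rows. They also tried to carry over the $\sqrt K$ protocol and reported that the extension fails. To our knowledge, this gap has stayed open, and no general principle says which tracking problems admit the saving.

One motivation comes from optimization. The DisMUSE method of Qin, Zhang, Liang and Liu [1] updates a matrix estimator recursively, synchronizes it periodically, and controls its error *before* a nonlinear spectral map is applied. Its low-rank analysis splits the error into a centered part, which gains $\sqrt K$ from averaging, and a truncation part, which does not. Our tracker also synchronizes periodically, but moves the whole truncation error into the centered part.

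Four obstacles arise. **First**, truncated summaries are biased. **Second**, in a general norm even unbiased errors need not cancel. **Third**, errors accumulate over time, and an adaptive stream can exploit them. **Fourth**, proving optimality requires a hard input for every geometry. Our contributions are the following.

- **A Variance-Reduced Tracker for Every Norm:** DisTRACE solves every linear tracking problem with $\tilde O(K+\Gamma\sqrt K/\epsilon)$ bits, even when the stream depends on all past messages and coin flips.

- **A Matching Lower Bound for Every Instance:** For small $\epsilon$, randomized protocols need $\tilde\Omega(\Gamma\sqrt K/\epsilon)$ bits and deterministic ones need $\tilde\Omega(\Gamma K/\epsilon)$. Thus $\Gamma$ determines the randomized complexity, and the $\sqrt K$ saving occurs in every geometry.

- **An Efficient Low-Rank Implementation:** A private-coin variant settles covariance tracking at $\tilde\Theta(d\sqrt K/\epsilon)$ bits. We also derive consequences for counting queries and for distributed optimization in arbitrary norms.

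## 2 Related Work

We review three areas and indicate which tools we take from each.

**1) Distributed Tracking:** Near-optimal bounds are known for particular statistics, including counts, heavy hitters, quantiles and frequency moments [2–5, 11]. For a covariance sketch computed only once, Huang, Lin, Zhang and Zhang [7] achieve $\tilde O(d\sqrt K/\epsilon)$ words by sampling singular values. Their lower bound covers deterministic protocols. Huang and Yi [10] relate one-time range counting to discrepancy.

Against adaptive streams, the $\sqrt K$ saving is known for a single counter [8, 9]. Our schedule uses the counting rounds of [2], the dyadic blocks of [4, 11], and the alternation of sampling and synchronization in [9].

**2) Variance Reduction and Compression:** DisMUSE builds on the STORM estimator [15]. MARINA [12] compresses gradient differences and saves a factor $\sqrt K$ in Euclidean geometry. In other norms, the guarantee of EF21-Muon [13] does not improve with $K$. The $\sqrt K$ saving of Compressed Gluon [14] comes with a norm-equivalence factor.

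Compressing the residual of a biased compressor without bias is an idea of Horváth and Richtárik [16]. Signs of Gaussian projections come from one-bit sensing [18], and unbiased singular-value sampling from [7, 17].

**3) Factorization Norms and Volume:** Factorization upper bounds and volumetric lower bounds meet in differential privacy [19], in discrepancy [20], and in vector balancing in general norms [21]. The last is closest to our geometric lemma and also uses Pisier's K-convexity theorem. Its parameter has a Gaussian width on one side of the factorization, whereas ours has one on each side. Our first-order argument follows the theory of the $\ell$-position [22]. Entropy-power inequalities were used for distributed estimation lower bounds in [28].

## 3 Problem Statement and Preliminaries

We define the model and the parameter $\Gamma$, and then explain the obstacles.

### 3.1 Distributed Tracking

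Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with unit ball $B$. Fix a compact *update set* $\mathcal A$ that spans $\mathbb R^n$, scaled so that $\max_{a\in\mathcal A}\|a\|=1$. At each time $t\le N$, an update $a_t\in\mathcal A$ arrives at one of $K\ge2$ nodes. Given $\epsilon\in(0,1)$, the server maintains $\hat S_t$, which is *correct* if
$$\|\hat S_t-S_t\|\le\epsilon t,\qquad S_t:=a_1+\dots+a_t .$$

A node that receives an update may start an exchange of messages, which ends before the next update. Every message travels between the server and one node. It costs its length plus $\lceil\log_2K\rceil$ address bits, and a broadcast counts as $K$ messages. Parties act only on receiving an update or a message, so there is no clock. Unless stated otherwise, they may share random bits.

An *adaptive adversary* chooses each update and its node after seeing all earlier messages, outputs and random bits used so far. It does not see unused random bits.

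Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and $c,C$ are absolute positive constants. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the spectral and nuclear norms. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the problem parameters.

### 3.2 The Gaussian Factorization Parameter

**Definition 1.** Let
$$\Gamma:=\min_{T\in GL_n}\ \Big(\mathbb E\max_{a\in\mathcal A}|\langle T^{-1}a,g\rangle|\Big)\Big(\mathbb E\|Tg\|\Big).$$

The product is continuous, invariant under scaling of $T$, and at least a positive multiple of the condition number of $T$. Hence the minimum is attained. In Sections 4 and 5 we change coordinates so that the identity is a minimizer. Put
$$A:=\operatorname{conv}(\mathcal A\cup-\mathcal A),\qquad w:=\mathbb E\max_{a\in A}\langle a,g\rangle,\qquad \ell:=\mathbb E\|g\|,$$
so that $\Gamma=w\ell$. Since $\mathbb E|\langle u,g\rangle|=\sqrt{2/\pi}\,|u|$, we have
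$$|a|\le\sqrt{\pi/2}\;w\quad(a\in A),\qquad \|x\|\le\sqrt{\pi/2}\;\ell\,|x|\quad(x\in\mathbb R^n).\tag{1}$$

A random vector $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Such a vector has mean zero.

### 3.3 Key Challenges in Tracking with General Norms

**Challenge 1) Truncation Bias:** If each node sends a truncated summary, the discarded parts may all point the same way. The total error is then $K$ times the local error.

**Challenge 2) Failure of Averaging:** Independent centered errors need not cancel. For example, $\|\sum_{k\le K}\pm e_k\|_1=K$ when $K\le n$, and the nuclear norm behaves in the same way. We need errors that are spread over all directions.

**Challenge 3) Accumulation and Adaptivity:** Old errors must be replaced before they pile up. If each node replaces them on its own schedule, an adversary can feed a node until its error points in a chosen direction, and then move to the next node.

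**Challenge 4) Instance-Wise Optimality:** A large Gaussian width does not by itself make a problem hard. We must find one subspace in which the updates have large volume while the permitted errors have small volume.

## 4 DisTRACE: Variance-Reduced Tracking in Every Norm

**1) Algorithm Description:** We begin with an encoder $\mathrm{Enc}_b$ for points $x\in A$, where $b\ge1$ is an integer. By Sudakov's inequality [23, §7.4], $A$ has a Euclidean $\rho$-net of size at most $\exp(Cw^2/\rho^2)$ for every $\rho>0$. Fix such a net for $\rho=w/\sqrt b$.

The node first truncates $x$ to its nearest net point $x_0$. It then encodes the tail $y=x-x_0$ using fresh shared Gaussian vectors $g_1,\dots,g_b$. It draws signs $s_i\in\{\pm1\}$, independently given these vectors, with conditional means $(|y|/\rho)\operatorname{sign}\langle g_i,y\rangle$. It sends $b$, the index of $x_0$ and the signs, which takes $O(b)$ bits. The server decodes
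$$\mathrm{Enc}_b(x):=x_0+\sqrt{\frac\pi2}\,\frac{\rho}{b}\sum_{i=1}^b s_ig_i .$$

The error is $(3w/b)$-subgaussian (Lemma 1). Truncation and sign averaging each contribute a factor $b^{-1/2}$. At a fixed noise level, the cost of reporting a sum is therefore *linear* in its number of terms, so all dyadic time scales cost the same.

---

**Algorithm 1.** Tracker with horizon $H$ and rate $\lambda>0$

1. Set $q=\lceil1/\lambda\rceil$. If $\lambda<1$, set $\tau=Kq$, and close each period at its $2K$-th ping. If $\lambda\ge1$, set $\tau=1$, and close each period at its first ping. Set $I=\lfloor H/\tau\rfloor+1$ and $J=\lfloor\log_2I\rfloor+1$.
2. For each level $0\le j<J$, node $k$ keeps the sum $D_j^{(k)}$ and the number $m_j^{(k)}$ of its updates since its last level-$j$ report. The server keeps vectors $M_j$ and $Z$. All start at zero.
3. **When update $a$ arrives at node $k$:**
   - The node adds $a$ to every $D_j^{(k)}$ and increments every $m_j^{(k)}$.
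   - If $\lambda<1$, then with probability $\lambda$ it encodes $a$, and the server adds $\mathrm{Enc}_1(a)/\lambda$ to $Z$.
   - If $m_0^{(k)}\equiv1\pmod q$, it pings the server.
4. **When period $i$ closes,** the server sets $Z=0$ and does the following for each $j$ with $2^j\mid i$:
   - It polls, in index order, the nodes that pinged during the last $2^j$ periods.
   - A polled node sets $b=\lceil\lambda m_j^{(k)}\rceil$, reports $\frac b\lambda\mathrm{Enc}_b\big(\frac\lambda bD_j^{(k)}\big)$, and resets $D_j^{(k)}$ and $m_j^{(k)}$.
   - The server overwrites $M_j$ with the sum of these reports.
5. After $i<I$ closed periods, the estimate is $Z+\sum_jM_j$, summed over the positions $j$ of the ones in the binary expansion of $i$. The tracker halts when period $I$ closes.

---

Step 4 is well defined because $D_j^{(k)}\in m_j^{(k)}A\subseteq(b/\lambda)A$. All nodes replace their errors at the same moments, which removes the attack in Challenge 3.

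For a failure probability $\delta\in(0,1)$, let $\Lambda=\log_2(4KN/\delta)$. DisTRACE runs Algorithm 1 in parallel for $H=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, with
$$\lambda=\frac{C_0\,\Gamma\sqrt K\,\Lambda}{\epsilon H},\tag{2}$$
where $C_0$ is a large absolute constant. It outputs the estimate of the running tracker with the smallest horizon.

**2) Communication Analysis:**

**Theorem 1 (Tracking in every norm).** *For every update set, every norm and every adaptive adversary, DisTRACE is correct at all times $t\le N$ with probability at least $1-\delta$. Its expected communication is*
$$O\!\left(K\Lambda^3+\frac{\Gamma\sqrt K}{\epsilon}\,\Lambda^4\right)\ \text{bits}.$$

The proof is in Appendix A. The bound contains no type constant and no equivalence constant between norms.

## 5 Optimality of DisTRACE on Every Instance

**1) Preliminaries on Volume Ratios:** Let $A_+=\operatorname{conv}(\mathcal A\cup\{0\})$. For a linear map $P$ from $\mathbb R^n$ onto a $p$-dimensional space, define
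$$v(P):=\left(\frac{\operatorname{vol}(PA_+)}{\operatorname{vol}(PB)}\right)^{1/p}.$$
We prove that each $P$ forces $\Omega(p\,v(P)\sqrt K/\epsilon)$ bits, and that some $P$ has $p\,v(P)$ nearly as large as $\Gamma$.

**2) Lower-Bound Analysis:** Call a protocol *valid* if, on each fixed stream of length at most $N$ and at each fixed time, it is correct with probability at least $2/3$. This is much weaker than the guarantee of Theorem 1.

**Theorem 2 (Instance-wise lower bound).** *Fix any update set and any norm, and put $\gamma=\Gamma/\log^4(2n)$. Suppose that $\epsilon\le c\gamma/(n\sqrt K)$ and $N\ge K(n+1)/\epsilon$. Then every valid protocol uses at least*
$$c\,\gamma\sqrt K/\epsilon$$
*bits in expectation on some stream. Every valid deterministic protocol uses at least $c\,\gamma K/\epsilon$ bits on some stream.*

The proof is in Appendix B. Two remarks follow. First, in this range the additive $K$ in Theorem 1 is dominated, so the randomized complexity is $\tilde\Theta(\Gamma\sqrt K/\epsilon)$. Second, some restriction on $\epsilon$ is necessary, because sampling already beats $\sqrt K/\epsilon$ for many problems when $\epsilon\gg1/\sqrt K$. In Corollaries 1 and 2 the restriction is just $\epsilon\le c/\sqrt K$.

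## 6 DisTRACE with Low-Rank Communications

The general encoder searches a net and uses shared randomness. For matrices, an SVD and private coins suffice. Let the updates be $d_1\times d_2$ matrices of nuclear norm at most one, and put $d=\max\{d_1,d_2\}$.

**1) Algorithm Description.** Let $\theta=1/\lambda$. For an SVD $X=\sum_i\sigma_iu_iv_i^\top$, define
$$\mathrm{Round}(X):=\sum_i\hat\sigma_iu_iv_i^\top .$$
If $\sigma_i\ge\theta$, then $\hat\sigma_i=\sigma_i$, as in a truncated SVD. Each smaller value is independently rounded to $\theta$ with probability $\sigma_i/\theta$, and to zero otherwise. Only the nonzero triples $(\hat\sigma_i,u_i,v_i)$ are sent.

DisTRACE-LR makes three changes to Algorithm 1.

- A report is $\mathrm{Round}(D_j^{(k)})$.
- When $\lambda<1$, the node computes $\mathrm{Round}(a)$ for each update $a$. If the result is nonzero, the node sends it and the server adds it to $Z$.
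- The rate is $\lambda=C_0\sqrt K\Lambda/(\epsilon H)$, where now $\Lambda=\log_2(4KNd/(\epsilon\delta))$.

**2) Communication Analysis under Low-Rank Messages.**

**Theorem 3 (Low-rank tracking).** *Against every adaptive adversary, with probability at least $1-\delta$, DisTRACE-LR satisfies $\|\hat S_t-S_t\|_{\rm op}\le\epsilon t$ for all $t\le N$. It runs in polynomial time, uses only private coins, and sends $O\big(d(K\Lambda^3+\sqrt K\Lambda^4/\epsilon)\big)$ bits in expectation.*

In the problem of [6], rows $x\in\mathbb R^d$ with $|x|\ge1$ arrive at the nodes. If $X$ is the matrix of rows seen so far, the server must approximate $X^\top X$ within $\epsilon\|X\|_F^2$ in spectral norm. Let $N$ bound $\|X\|_F^2$.

**Corollary 1 (Covariance tracking).** *Let $d\ge2$, $\epsilon\le c/\sqrt K$ and $N\ge Kd^2/\epsilon$. Covariance tracking has complexity $\tilde\Theta(d\sqrt K/\epsilon)$ bits, for both fixed and adaptive streams. Moreover, $\Omega(\min\{Kd^2,\,d\sqrt K/\epsilon\})$ bits are needed even if all rows are present at the start and only one estimate is required.*

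The upper bound improves the $\tilde O(dK/\epsilon)$ bound of [6] by a factor $\sqrt K$. The last statement shows that the one-time sketch of [7] is optimal up to logarithms among all interactive randomized protocols, whenever $d\ge1/(\epsilon\sqrt K)$. The proofs are in Appendix C.

## 7 Applications

Proofs for this section are in Appendix D.

### 7.1 Vectors and Counting Queries

**Corollary 2 (Unit vectors in any norm).** *Let $\mathcal A=B$, $\epsilon\le c/\sqrt K$ and $N\ge K(n+1)/\epsilon$. For every norm on $\mathbb R^n$, the tracking complexity is $\tilde\Theta(n\sqrt K/\epsilon)$.*

Next, let $Q$ be a matrix of $m$ queries on a universe of $U$ items, with largest absolute entry one. Items arrive at the nodes, and all $m$ answers must be known within $\epsilon t$. Let $\gamma_2(Q)$ be the minimum, over factorizations $Q=Q_1Q_2$, of the largest row norm of $Q_1$ times the largest column norm of $Q_2$.

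**Corollary 3 (Counting queries).** *The queries can be tracked with $\tilde O(K+\gamma_2(Q)\sqrt K/\epsilon)$ bits against adaptive adversaries. This is optimal up to logarithms in the range of Theorem 2, with $n=\operatorname{rank}Q$. For frequencies and ranks, $\tilde O(K+\sqrt K/\epsilon)$ bits suffice with private coins.*

For a set system, $\gamma_2$ equals the hereditary discrepancy up to logarithmic factors [20]. Discrepancy therefore determines the cost of tracking at high accuracy. The last statement extends the robust counters of [8, 9] to heavy hitters and quantiles.

### 7.2 Distributed Optimization in Any Norm

Let $\|\cdot\|_\circ$ be the norm dual to $\|\cdot\|$. Node $k$ computes exact gradients of a function $f_k$ on $\mathbb R^n$ with
$$\|\nabla f_k(x)-\nabla f_k(y)\|\le L\|x-y\|_\circ,\qquad \|\nabla f_k(x_0)\|\le G.$$
Let $f=\frac1K\sum_kf_k$, and suppose that $f(x_0)-\inf f\le\Delta$. As in [12], broadcasting the iterate is not charged.

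**Corollary 4 (Compressed optimization).** *Let $\alpha>0$ and $R=\lceil18L\Delta/\alpha^2\rceil$. For every norm, there is a method that satisfies $\frac1R\sum_{i<R}\|\nabla f(x_i)\|\le\alpha$ with probability at least $1-\delta$ and uses*
$$\tilde O\big(Kn+\sqrt K\,n\,L\Delta/\alpha^2\big)$$
*bits in expectation. For the nuclear norm, it takes Muon steps and runs in polynomial time.*

For the nuclear norm, this removes from the bound of [14] a factor that can be as large as $\sqrt{\min\{d_1,d_2\}}$.

## 8 Conclusion

We determined the high-accuracy communication complexity of every linear tracking problem up to logarithmic factors: it is $\tilde\Theta(\Gamma\sqrt K/\epsilon)$, for fixed and adaptive streams alike. Covariance tracking is a special case with an efficient private-coin protocol. We have not optimized the logarithms or characterized general instances for large $\epsilon$. For general update sets, our encoder needs shared randomness and may take exponential time.

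## AI Use Statement

This paper was written by an AI model. Its proofs have not been independently refereed.

---

# Appendix

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $K,\ N,\ n$ | Number of nodes, stream length, dimension |
| $A,\ A_+,\ B$ | Symmetric hull of the updates, their hull with $0$, unit ball of the error norm |
| $w,\ \ell,\ \Gamma$ | Width of $A$, mean norm of a Gaussian, their product |
| $H,\ \lambda$ | Horizon and rate of one tracker |
| $\tau,\ I,\ J$ | Nominal period length, number of periods, number of levels |
| $v(P)$ | Volume ratio under the linear map $P$ |

**Proof roadmap.** Lemmas 1 and 2 control the encoder. Lemma 3 counts periods and pings, and Lemma 4 bounds the estimation error. Together they give Theorem 1. Lemma 5 turns a volume ratio into a communication bound, and Lemma 6 finds a large volume ratio. These give Theorem 2. Theorem 3 reuses Lemma 3 with a matrix martingale inequality.

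## A Proof of Theorem 1

**Lemma 1 (Centered truncation).** *For $x\in A$, the error $\mathrm{Enc}_b(x)-x$ is $(3w/b)$-subgaussian.*

*Proof.* Rotation invariance gives $\mathbb E[s_ig_i]=\sqrt{2/\pi}\,y/\rho$, so the error has mean zero.

Fix $u$, let $\xi=s_1\langle u,g_1\rangle$, and let $\xi'$ be an independent copy. Jensen's inequality, symmetry and convexity give
$$\mathbb Ee^{\xi-\mathbb E\xi}\le\mathbb E\cosh(\xi-\xi')\le\mathbb E\cosh(2\xi)=e^{2|u|^2}.$$
The last equality holds because $|\xi|=|\langle u,g_1\rangle|$. The pairs $(s_i,g_i)$ are independent, so
$$\mathbb Ee^{\langle u,\mathrm{Enc}_b(x)-x\rangle}\le\exp(\pi\rho^2|u|^2/b)=\exp(\pi w^2|u|^2/b^2).$$
Finally, $2\pi\le9$. ∎

**Lemma 2 (Averaging in any norm).** *Suppose that each of $X_1,\dots,X_m$ is $\sigma$-subgaussian conditionally on the preceding ones. For $u\ge1$, with probability at least $1-2e^{-u^2}$,*
$$\|X_1+\dots+X_m\|\le C\sigma\sqrt m\,\ell\,u .$$

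*Proof.* By successive conditioning, the sum is $\sigma\sqrt m$-subgaussian. Talagrand's comparison theorem [23, §§8.5–8.6] states that a $\sigma'$-subgaussian vector $X$ and a bounded symmetric set $F$ satisfy
$$\sup_{z\in F}\langle z,X\rangle\le C\sigma'\Big(\mathbb E\sup_{z\in F}\langle z,g\rangle+u\sup_{z\in F}|z|\Big)$$
with probability at least $1-2e^{-u^2}$. Take $F$ to be the polar body $B^\circ$. Its Gaussian width is $\ell$, and its radius is at most $\sqrt{\pi/2}\,\ell$ by (1). ∎

**Lemma 3 (Periods and pings).** *The following hold on every run of Algorithm 1.*

1. *Each period has at most $2\tau$ updates, and each closed period has at least $\tau$. If $\lambda<1$, then $\lambda\tau\le2K$.*
2. *The tracker is running at all times $t\le H$.*
3. *It processes at most $4(\lambda H+K)/\lambda$ updates and uses at most $2(\lambda H+K)$ pings.*

*Proof.* If $\lambda\ge1$, each update is a period, and $I=H+1$. All claims follow.

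Now let $\lambda<1$, so that $\lambda q\le2$ and $\lambda\tau\le2K$. A node with $r$ pings in a period has received between $(r-1)q$ and $rq$ updates in it. A period has at most $2K$ pings, with equality when it closes. Summing over nodes proves claim 1.

Claim 2 follows from $I\tau>H$. The number of updates is at most $2\tau I\le2H+2\tau$. The number of pings is at most $2KI\le2H/q+2K$. These bounds give claim 3. ∎

**Lemma 4 (Estimation error).** *With probability at least $1-\delta$, every tracker has error at most $C\Gamma\sqrt K\Lambda/\lambda$ whenever it is running. The constant $C$ does not depend on $C_0$.*

*Proof.* Fix a tracker and an integer $0\le i<I$. Consider the times at which exactly $i$ periods have closed.

The vectors $M_j$ in the estimate correspond to dyadic blocks that partition periods $1,\dots,i$. A node pings at its first update in each period. Hence every node with an update in a block is polled at the end of that block, and it reports on exactly its updates in the block.

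Let $\beta_s$ indicate that update $s$ was sampled. The error is $E_1+E_2+E_3$, where $E_1$ is the sum of the report errors of these blocks, and
$$E_2=\sum_s\beta_s\frac{\mathrm{Enc}_1(a_s)-a_s}{\lambda},\qquad E_3=\sum_s\Big(\frac{\beta_s}\lambda-1\Big)a_s .$$
Both sums range over the open period. If $\lambda\ge1$, they are empty.

*Report errors.* The relevant pairs of a block and a node depend only on $i$, and there are at most $KJ\le K\Lambda$ of them. List them chronologically, and assign error zero to a report that is never made.

Each report uses fresh randomness after its input has been determined. By Lemma 1, its error is $(3w/\lambda)$-subgaussian conditionally on the entire past, whatever the adversary does. Lemma 2 with $u^2=8\Lambda$ gives
$$\|E_1\|\le C\Gamma\sqrt K\Lambda/\lambda$$
except with probability $2e^{-8\Lambda}$.

*Encoding errors of samples.* By Lemma 3, the number of samples in period $i+1$ is dominated by a binomial variable of mean $2\tau\lambda\le4K$. Since $\Lambda\ge3$, the Chernoff bound shows that it exceeds $8K\Lambda$ with probability at most $2^{-8\Lambda}$.

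List the encoding errors of these samples in order, padded with zeros. After division by $\lambda$, they are conditionally $(3w/\lambda)$-subgaussian. Apply Lemma 2, with $u^2=8\Lambda$, to each prefix of length at most $8K\Lambda$. Outside the resulting failure events, $\|E_2\|\le C\Gamma\sqrt K\Lambda/\lambda$ throughout the period.

*Sampling errors.* The coin $\beta_s$ is drawn after $a_s$ is chosen, so $E_3$ is a martingale. By (1), its increments have Euclidean norm at most $\mu=2w/\lambda$. Their conditional second moments sum to at most $8\tau w^2/\lambda\le\nu:=16Kw^2/\lambda^2$.

The Bernstein inequality in Hilbert space [24] states that such a martingale ever reaches Euclidean norm $z$ with probability at most $2\exp(-z^2/(2\nu+2\mu z/3))$. Thus $|E_3|\le Cw\sqrt K\Lambda/\lambda$ throughout the period, except with probability $2e^{-8\Lambda}$. By (1), this implies $\|E_3\|\le C\Gamma\sqrt K\Lambda/\lambda$.

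*Union bound.* There are at most $\Lambda$ trackers and at most $2N$ values of $i$ for each. We have therefore used at most $20KN\Lambda^2$ failure events, each of probability at most $2\cdot2^{-8\Lambda}$. Since $2^\Lambda=4KN/\delta$, their total probability is at most $\delta$. ∎

*Proof of Theorem 1.* By Lemma 4 and (2), a sufficiently large $C_0$ makes the error of every running tracker at most $\epsilon H/2$. At time $t$, the tracker with $t\le H<2t$ is running by Lemma 3. The selected tracker thus has $H<2t$, and its error is at most $\epsilon t$.

For the cost, fix a tracker. On each level there are no more reports than pings. The values of $b$ on one level sum to at most $\lambda$ times the number of updates plus the number of reports. By Lemma 3, this is $O(\lambda H+K)$. The expected number of samples obeys the same bound.

Each message needs $O(\Lambda)$ further bits for its address, type and level. One tracker therefore costs $O(\Lambda^2(\lambda H+K))$ bits in expectation. Substitute (2) and sum over the at most $\Lambda$ trackers. ∎

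## B Proof of Theorem 2

We use the sharp Young inequality [26]. For probability densities $f_1,\dots,f_K$ on $\mathbb R^p$ and $s=K/(K-1)$,
$$\|f_1*\dots*f_K\|_\infty\le\Big(\frac{s^{K-1}}{K}\Big)^{p/2}\prod_k\|f_k\|_s\le\Big(\frac eK\Big)^{p/2}\prod_k\|f_k\|_s .\tag{3}$$
If $f_k$ is uniform on a set $R_k$, then $\|f_k\|_s=\operatorname{vol}(R_k)^{-1/K}$.

**Lemma 5 (Volume forces communication).** *Let $P$ have rank $p$, and put $v=v(P)$. Suppose that $\epsilon\le cv/\sqrt K$ and $N\ge K(n+1)/\epsilon$.*

1. *Every valid protocol uses at least $c\,pv\sqrt K/\epsilon$ bits in expectation on some stream.*
2. *At least $pK$ bits are needed in expectation even if all updates are present at the start and only one estimate is required.*
3. *Every valid deterministic protocol uses at least $c\,pvK/\epsilon$ bits on some stream.*

*Proof.* Let $u\ge3$ be an absolute constant chosen below. Put
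$$C_1=2\sqrt e\cdot4^u,\qquad h=\frac{C_1\epsilon N}{v\sqrt K}.$$

*The stream.* There are $\lfloor N/(Kh)\rfloor=\lfloor v/(C_1\epsilon\sqrt K)\rfloor$ stages. If $c\le1/C_1$, this number is at least one, and hence at least $v/(2C_1\epsilon\sqrt K)$.

In each stage, draw $Y_1,\dots,Y_K$ independently and uniformly from $hPA_+$. By Carathéodory's theorem, with a fixed measurable choice,
$$Y_k=\sum_{i=1}^{p+1}\mu_iPa_i,\qquad a_i\in\mathcal A,\quad\mu_i\ge0,\quad\sum_i\mu_i\le h .$$
The nodes take turns in index order. In its turn, node $k$ receives $\lfloor\mu_i\rfloor$ copies of each $a_i$. The whole stream has length at most $N$. The image under $P$ of node $k$'s sum differs from $Y_k$ by an element of $(p+1)PB$.

Let $S_{\rm old}$ be the sum before the stage, and let $\hat S$ be the estimate after it. If $\hat S$ is correct, then $K(p+1)\le\epsilon N$ gives
$$Y_1+\dots+Y_K\in P(\hat S-S_{\rm old})+2\epsilon N\cdot PB .\tag{4}$$

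*The transcript.* Condition on the earlier stages and on all of the protocol's randomness. Simulate the stage on a public blackboard. In its turn, node $k$ writes $1$ whenever it starts an exchange, and $0$ when its updates run out. All messages are written in self-delimiting form, and each receiver marks the end of its replies.

This is a deterministic blackboard protocol with inputs $Y_1,\dots,Y_K$. Its transcripts are prefix-free and determine $\hat S$. Their length is at most $C_2(\text{cost of the stage}+K)$, for an absolute constant $C_2$.

As in any deterministic protocol, the inputs that produce a transcript $\Pi$ form a product set $R_1\times\dots\times R_K$. Let $\pi(\Pi)>0$ be its probability. Given $\Pi$, the $Y_k$ are independent and uniform on the sets $R_k$, and
$$\prod_k\operatorname{vol}(R_k)=\pi(\Pi)\operatorname{vol}(hPA_+)^K .\tag{5}$$

*The cost of a stage.* By (3) and (5), the probability of (4) given $\Pi$ is at most
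$$\Big(\frac eK\Big)^{p/2}\pi(\Pi)^{-1/K}\Big(\frac{2\epsilon N}{hv}\Big)^p=4^{-up}\,\pi(\Pi)^{-1/K}.$$
If $\pi(\Pi)\ge2^{-upK}$, this is at most $2^{-up}\le1/8$.

Now average over the conditioning. Event (4) has probability at least $2/3$, so $\pi(\Pi)<2^{-upK}$ with probability at least $1/2$. The conditional entropy of $\Pi$ is therefore at least $upK/2$ bits, and so is its expected length.

With $u\ge4C_2$, the expected cost of the stage is at least $2pK-K\ge pK$. Summing over stages proves claim 1. The argument for one stage applies to any blackboard protocol, which proves claim 2.

*Deterministic protocols.* Take instead $h=C_1\epsilon N/(vK)$, which gives at least $v/(2C_1\epsilon)$ stages. Now (4) always holds, so $R_1+\dots+R_K$ lies in a translate of $2\epsilon N\cdot PB$. The Brunn–Minkowski inequality, the AM–GM inequality and (5) give
$$K\,\pi(\Pi)^{1/(pK)}\,hv\le2\epsilon N .$$
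Hence $\pi(\Pi)<2^{-upK}$ for every transcript, and each stage again costs at least $pK$ bits on average. ∎

**Lemma 6 (Width forces volume).** *There is a linear map $P$, of some rank $p$, with $p\,v(P)\ge c\,\Gamma/\log^4(2n)$.*

*Proof.* For a symmetric convex body $F$, let $h_F$ be its support function and $\|\cdot\|_F$ its norm. The function $h_F$ is Lipschitz, and $\nabla h_F\in F$ almost everywhere. Define
$$\Sigma_F:=\mathbb E[\nabla h_F(g)\,g^\top].$$
This is the Hessian at zero of the smooth convex function $x\mapsto\mathbb Eh_F(x+g)$, so it is symmetric and positive semidefinite. By homogeneity, $\operatorname{tr}\Sigma_F=\mathbb Eh_F(g)$. In particular, $\operatorname{tr}\Sigma_A=w$ and $\operatorname{tr}\Sigma_{B^\circ}=\ell$.

*Step 1: the two bodies share one matrix.* The identity minimizes $\mathbb Eh_A(T^{-\top}g)\cdot\mathbb Eh_{B^\circ}(Tg)$. Take $T=\mathrm{Id}+sW$ with $W$ symmetric, and differentiate at $s=0$ using dominated convergence. This gives
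$$-\ell\operatorname{tr}(W\Sigma_A)+w\operatorname{tr}(W\Sigma_{B^\circ})=0 .$$
Since $W$ is arbitrary, $\Sigma_A/w=\Sigma_{B^\circ}/\ell=:\Sigma$, and $\operatorname{tr}\Sigma=1$.

*Step 2: linearization.* Pisier's K-convexity theorem [22, Theorem 2.5] states the following. For every norm $\|\cdot\|_F$ on $\mathbb R^n$ and every square-integrable $\varphi:\mathbb R^n\to\mathbb R^n$, the matrix $\Phi=\mathbb E[\varphi(g)g^\top]$ satisfies
$$(\mathbb E\|\Phi g\|_F^2)^{1/2}\le\kappa\,(\mathbb E\|\varphi(g)\|_F^2)^{1/2},\qquad\kappa=C\log(2n).$$
Apply it to $\varphi=\nabla h_F$, for $F=A$ and for $F=B^\circ$. Since $\|\cdot\|_{B^\circ}=h_B$, we obtain
$$\mathbb E\|\Sigma g\|_A\le\kappa/w,\qquad\mathbb Eh_B(\Sigma g)\le\kappa/\ell .\tag{6}$$

*Step 3: choice of subspace.* Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $\Sigma$. They sum to one, so some $p$ has $p\mu_p\ge1/(1+\ln n)$. Let $P$ be the orthogonal projection onto the span $E$ of the top $p$ eigenvectors.

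Since $\Sigma^2\succeq\mu_p^2P$, the vector $\Sigma g$ is distributed as $\mu_pPg$ plus an independent centered Gaussian. Jensen's inequality and (6) give
$$\mathbb E\|Pg\|_A\le\frac{\kappa}{w\mu_p},\qquad\mathbb Eh_B(Pg)\le\frac{\kappa}{\ell\mu_p}.\tag{7}$$

*Step 4: volumes.* For a body in $E$, let $\operatorname{vrad}$ be the radius of the Euclidean ball of the same volume. Let $\vartheta$ be uniform on the unit sphere of $E$, and put $r_p=\mathbb E|Pg|\ge\sqrt{p/2}$. Polar integration, Jensen's inequality and (7) give
$$\operatorname{vrad}(A\cap E)=(\mathbb E\|\vartheta\|_A^{-p})^{1/p}\ge\frac{r_p}{\mathbb E\|Pg\|_A}\ge\frac{r_pw\mu_p}\kappa .$$
Urysohn's inequality [22, Chapter 1] bounds the volume radius by the spherical mean of the support function. Hence
$$\operatorname{vrad}(PB)\le\mathbb Eh_B(\vartheta)\le\frac{\kappa}{r_p\ell\mu_p}.$$

Finally, $A\cap E\subseteq PA\subseteq PA_+-PA_+$. The Rogers–Shephard inequality [27] gives $\operatorname{vol}(F-F)\le4^p\operatorname{vol}(F)$ for every convex body $F\subset E$. Therefore $\operatorname{vrad}(PA_+)\ge\operatorname{vrad}(A\cap E)/4$, and
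$$p\,v(P)\ge\frac{p\,r_p^2\,\mu_p^2\,w\ell}{4\kappa^2}\ge\frac{\Gamma}{8\kappa^2(1+\ln n)^2}.\qquad∎$$

*Proof of Theorem 2.* The map of Lemma 6 has $p\,v(P)\ge c\gamma$, and hence $v(P)\ge c\gamma/n$. If the constant in Theorem 2 is small enough, the hypotheses of Lemma 5 hold. Its claims 1 and 3 give the two bounds. ∎

## C Proofs of Theorem 3 and Corollary 1

**Lemma 7 (Rounding error).** *The error $E=\mathrm{Round}(X)-X$ has mean zero and satisfies $\|E\|_{\rm op}\le\theta$. Both $\mathbb E[EE^\top]$ and $\mathbb E[E^\top E]$ have spectral norm at most $\theta\min\{\theta,\|X\|_{\rm op}\}$. The expected number of triples sent is at most $\|X\|_*/\theta$.*

*Proof.* The matrix $E$ is diagonal in the singular bases of $X$. Its $i$-th entry vanishes if $\sigma_i\ge\theta$. Otherwise that entry has mean zero, absolute value at most $\theta$, and variance $\sigma_i(\theta-\sigma_i)$. Triple $i$ is sent with probability $\min\{1,\sigma_i/\theta\}$. ∎

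*Proof of Theorem 3.* The schedule is unchanged, so Lemma 3 applies. Fix a tracker and $i<I$. List the at most $KJ$ report errors used after $i$ periods, followed by the rounding errors of the updates in period $i+1$. The second list is empty if $\lambda\ge1$.

As in Lemma 4, these errors form a martingale difference sequence under any adaptive adversary. The estimation error is one of its partial sums. By Lemmas 3 and 7, the increments have spectral norm at most $\theta$. Both predictable quadratic variations have norm at most $\nu=(KJ+4K)\theta^2$.

The matrix Freedman inequality [25, Corollary 1.3] states that such a martingale ever reaches spectral norm $z$ with probability at most
$$(d_1+d_2)\exp\Big(-\frac{z^2}{2\nu+2\theta z/3}\Big).$$
Take $z=C\theta\sqrt K\Lambda$, and apply a union bound over the at most $2N\Lambda$ pairs of a tracker and an index $i$. For large $C_0$, with probability at least $1-\delta$, every running tracker has error at most $\epsilon H/4$.

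An estimate is a sum of at most $Nd$ triples, each with singular value at most $N$. Rounding every transmitted number to $O(\Lambda)$ bits therefore changes it by at most $\epsilon/4$. The total error is at most $\epsilon H/2$, and correctness follows as in Theorem 1.

In one tracker, each update enters at most $J+1$ calls to $\mathrm{Round}$. By Lemmas 3 and 7, the expected number of triples is $O(\Lambda(\lambda H+K))$. Each costs $O(d\Lambda)$ bits. Pings and polls cost $O(\Lambda^2(\lambda H+K))$ bits. Summing over trackers gives the bound. The computation consists of matrix additions and SVDs. ∎

*Proof of Corollary 1.* Split each $xx^\top$ into $\lceil|x|^2\rceil$ equal updates. Each has nuclear norm at most one, and there are at most $2\|X\|_F^2$ of them. Apply Theorem 3 with accuracy $\epsilon/2$. Since $K\le\sqrt K/\epsilon$, this gives the upper bound.

For the lower bounds, take $\mathcal A=\{xx^\top:|x|=1\}$ in the space of symmetric matrices. Its dimension $n$ satisfies $n+1\le d^2$. For $1\le r\le d/2$, let $P$ extract the upper-right $r\times(d-r)$ block, so that $p\ge rd/2$.

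The set $PB$ lies in the spectral unit ball. For unit vectors $y\in\mathbb R^r$ and $z\in\mathbb R^{d-r}$, the row $(y,z)/\sqrt2$ produces the block $yz^\top/2$. Thus $PA_+$ contains the nuclear ball of radius $1/2$, and hence the spectral ball of radius $1/(2r)$. It follows that $v(P)\ge1/(2r)$.

Claim 1 of Lemma 5 with $r=1$ gives $\Omega(d\sqrt K/\epsilon)$ for tracking. Claim 2, with $r$ of order $\min\{d,1/(\epsilon\sqrt K)\}$, gives the bound for a single estimate. ∎

## D Proofs of the Applications

*Proof of Corollary 2.* The $\ell$-position theorem [22, Theorems 2.5 and 3.11] states that every norm on $\mathbb R^n$ admits an invertible $T$ with
$$\mathbb E\|Tg\|\cdot\mathbb Eh_B(T^{-\top}g)\le Cn\log(2n).$$
Thus $\Gamma\le Cn\log(2n)$, and Theorem 1 gives the upper bound. Lemma 5 with $P=\mathrm{Id}$ and $v(P)=1$ gives the lower bound. ∎

*Proof of Corollary 3.* Let $\mathcal A$ be the set of columns of $Q$, and give their span the $\ell_\infty$ norm.

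In an optimal factorization $Q=Q_1Q_2$, restrict the inner space to the range of $Q_2$. Then project out the kernel of the restricted $Q_1$. Neither step increases a row or column norm, and $Q_1$ becomes an isomorphism onto the column span. Taking $T=Q_1$ and using the standard bound on Gaussian maxima gives
$$\Gamma\le2\gamma_2(Q)\sqrt{\ln(2m)\ln(2U)}.$$
Conversely, (1) shows that a minimizer in Definition 1 yields a factorization with $\gamma_2(Q)\le\pi\Gamma/2$. Theorems 1 and 2 now give the first two statements.

For frequencies, apply Theorem 3 to the updates $e_ie_i^\top$. All matrices are diagonal, so coordinate vectors serve as singular vectors. A triple then costs $O(\Lambda)$ bits, and the spectral error is the largest frequency error. A rank is a sum of $O(\log U)$ frequencies of dyadic intervals. It therefore suffices to run one frequency tracker per dyadic level, with accuracy $\epsilon/O(\log U)$. ∎

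*Proof of Corollary 4.* Let $\eta=\alpha/(9L)$. Each node first sends $\nabla f_k(x_0)$ to accuracy $L\eta$, using a net with at most $(1+2G/(L\eta))^n$ points. Let $\hat G_0$ be the average of the decoded vectors.

Given $\hat G_i$, the server chooses $o_i\in\arg\max_{\|o\|_\circ\le1}\langle\hat G_i,o\rangle$ and sets $x_{i+1}=x_i-\eta o_i$. Each node then feeds DisTRACE the update
$$\frac{\nabla f_k(x_{i+1})-\nabla f_k(x_i)}{L\eta}\in B .$$
This stream depends on earlier estimates, which Theorem 1 allows. Use $N=KR$ and $\epsilon=1/(2R)$, and set $\hat G_i=\hat G_0+(L\eta/K)\hat S_{Ki}$.

With probability at least $1-\delta$, we have $\|\hat G_i-\nabla f(x_i)\|\le2L\eta$ for all $i\le R$. As in the descent lemma of [1], duality gives
$$\langle\nabla f(x_i),o_i\rangle\ge\|\nabla f(x_i)\|-2\|\hat G_i-\nabla f(x_i)\| .$$
Smoothness then yields $f(x_{i+1})\le f(x_i)-\eta\|\nabla f(x_i)\|+\frac92L\eta^2$. Summing over $i$ gives
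$$\frac1R\sum_{i<R}\|\nabla f(x_i)\|\le\frac{\Delta}{\eta R}+\frac92L\eta\le\alpha .$$
Initialization costs $\tilde O(Kn)$ bits. Since $\Gamma\le Cn\log(2n)$, tracking costs $\tilde O(K+n\sqrt KR)$ bits.

For the nuclear norm, $o_i$ may be taken to be the polar factor of $\hat G_i$. Send the initial gradients by entrywise rounding, and use Theorem 3 with $\epsilon=1/(2R\min\{d_1,d_2\})$. The inequality $\|\cdot\|_*\le\min\{d_1,d_2\}\|\cdot\|_{\rm op}$ gives the same error and the same cost, with $n=d_1d_2$. ∎
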